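# Most robust extensions in hereditary classes of Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive and negative examples with missing bits, a most robust extension is a function in a class $\mathcal C$ that explains the data after as few missing bits as possible have been fixed. The complexity of finding one has so far been studied one class at a time. We determine it for every hereditary class, that is, every class closed under renaming variables, adding irrelevant variables and fixing variables to constants. If the members of $\mathcal C$ depend on boundedly many variables, the problem is polynomially solvable. Otherwise it is NP-hard, even with at most two missing bits per example. Our main result is that one missing bit already suffices, unless $\mathcal C$ is so large that every Boolean function has the form $f(x,\bar x)$ with $f\in\mathcal C$. We also settle the case of one missing bit for all hereditary classes closed under substitution of literals, and for all those closed under identification of variables and conjunction.

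*Keywords:* Logical analysis of data; Partially defined Boolean functions; Missing bits; Hereditary classes; NP-hardness

## 1. Introduction

A basic task in the analysis of binary data is to find a Boolean function that is true on given positive examples and false on given negative ones. The function is usually sought in a class $\mathcal C$ that expresses prior knowledge. Often some bits of the examples are unknown. For instance, a patient's record lacks the results of the tests that were not carried out. An explanation is then more convincing if it assumes less about these results.

Boros, Ibaraki and Makino [9] formalized this as the problem MRE($\mathcal C$) of finding a *most robust extension*. They determined its complexity for general, positive, Horn, threshold, decomposable and $k$-DNF functions. Their results show two regularities. First, whenever bounding the number of missing bits per example makes the problem tractable, the largest such bound is 1. They call this bound the *critical value*. Second, with one missing bit per example, only the very large classes of general and positive functions are tractable.

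In this paper we show that both regularities have a general explanation. For no hereditary class does MRE have a critical value above 1. Moreover, a hereditary class whose members can depend on arbitrarily many variables is NP-hard already with one missing bit, unless it realizes every labelling of some $2^{\lfloor n/2\rfloor}$ vectors in $\{0,1\}^n$, for every $n$. This covers at once threshold functions, polynomial threshold functions of fixed degree, $k$-DNFs, $k$-decision lists, read-$k$ formulas, and Boolean combinations of $k$ threshold functions, for each fixed $k$. The class need not even be decidable.

The difficulty is that hardness passes neither to subclasses nor to superclasses, so the reduction has to be extracted from the class itself. We show that NP-hardness follows whenever an optimization problem of a certain symmetric kind has no symmetric optimum. We then show that, if symmetric optima always exist, they can be used to build arbitrary functions.

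The same proof applies to the best-fit problem, or empirical risk minimization, which was studied for individual classes in [8,14]. For particular classes, strong inapproximability results are known for that problem (e.g., [12]), whereas we consider exact optimization. The closest general result is the recent classification by ten Cate [18] of the best-fit problem for the countably many classes closed under composition; it concerns complete data. Our theorem is analogous to those of Lewis and Yannakakis [15] on vertex deletion and of Alon, Shapira and Sudakov [1] on edge deletion.

The idea that broken symmetry causes hardness occurs in finite-valued constraint satisfaction [19] and in submodular maximization [20]. Those results do not apply directly, since a function class supplies no fixed finite domain. Our main reduction uses the long code [5] and, as in [3], decodes it to lists of bounded size.

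The main theorem is stated in Section 2 and proved in Sections 3 and 4. Section 5 treats classes with further closure properties. Table 1 in the last section summarizes the results.

## 2. Preliminaries

### 2.1. Classes of Boolean functions

We identify a vector in $\{0,1\}^V$ with the set of its 1-components. We write $[n]=\{1,\dots,n\}$, and also use brackets for the truth value of a statement. For a function $g$ on the variables $V$ and $W\subseteq V$, the function $g|W$ is obtained by fixing the variables outside $W$ to 0.

A class $\mathcal C$ is *hereditary* if it is closed under renaming variables bijectively, adding variables on which the function does not depend, and fixing variables to constants. **All classes below are hereditary.**

The class is *bounded* if some constant bounds the number of variables on which its members depend. It is *universal* if, for every $r$ and every function $g$ of $r$ variables, some $f\in\mathcal C$ satisfies
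$$f(x_1,\dots,x_r,\bar x_1,\dots,\bar x_r)=g(x_1,\dots,x_r).$$
A universal class has at least $2^{2^r}$ members on $2r$ variables. Hence a class with $2^{2^{o(n)}}$ members on $n$ variables is not universal.

We denote by $\mathcal C_{\rm all}$, $\mathcal C^+$ and $\mathcal C^-$ the classes of all, positive (nondecreasing) and negative (nonincreasing) functions.

### 2.2. Partially defined Boolean functions and their extensions

A *partially defined Boolean function (pdBf)* labels some vectors of $\{0,1\}^V$ by 1 (positive) or 0 (negative). A *pdBf with missing bits (pBmb)* is a set of labelled examples in $\{0,1,*\}^V$. A *completion* of an example replaces each $*$ by 0 or 1.

The *cost* of a function $f$ on an example is the least number of missing bits that must be fixed so that $f$ gives the right label to all remaining completions. It is $\infty$ if no completion gets the right label. The cost on a pBmb is the sum over its examples. A most robust extension in the sense of [9] is a member of $\mathcal C$ of least finite cost.

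> **Problem MRE$_k$($\mathcal C$)**
> Input: A pBmb with at most $k$ missing bits per example, and an integer $\tau$.
> Question: Does some $f\in\mathcal C$ have cost at most $\tau$?

Problem MRE($\mathcal C$) is the same without the bound $k$.

> **Problem BEST-FIT($\mathcal C$)**
> Input: A pdBf with nonnegative integer weights, written in unary, and an integer $\tau$.
> Question: Does some $f\in\mathcal C$ misclassify weight at most $\tau$?

We call $\mathcal C$ *hard* if MRE$_1$($\mathcal C$) and BEST-FIT($\mathcal C$) are both NP-hard.

**Theorem 1.** *Let $\mathcal C$ be a hereditary class.*

*(i) If $\mathcal C$ is bounded, then MRE($\mathcal C$) and BEST-FIT($\mathcal C$) can be solved in polynomial time.*

*(ii) If $\mathcal C$ is not bounded, then MRE$_2$($\mathcal C$) is NP-hard.*

*(iii) If $\mathcal C$ is neither bounded nor universal, then MRE$_1$($\mathcal C$) and BEST-FIT($\mathcal C$) are NP-hard.*

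We shall use two *reflections* of a class: complementing the value of every member, and complementing all variables of every member. Both preserve the properties hereditary, bounded and universal, as well as the complexity of these problems.

### 2.3. Known results

**(F1)** [17] For every $L$, each function that depends on sufficiently many variables has a vector at which at least $L$ single-bit changes alter its value.

**(F2)** [13] Given a list of $n$ triples on $n$ elements, each element lying in exactly three triples, it is NP-complete to decide whether some set of elements meets every triple exactly once.

**(F3)** [2,16] For every $\varepsilon>0$ there is an $m$ for which the following is NP-hard. Given a bipartite graph with sides $A,B$ and a map $\pi_{ab}:[m]\to[m]$ on each edge, distinguish between two cases:

- some labelling $\lambda:A\cup B\to[m]$ satisfies $\pi_{ab}(\lambda(a))=\lambda(b)$ on every edge;
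- every labelling satisfies this on at most a fraction $\varepsilon$ of the edges.

**(F4)** (cf. [11]) Let $\Gamma$ have density $\varepsilon$ in a product of finite sets. Draw $s_i$ independent uniform elements from the $i$th factor, for each $i$. All combinations of these elements lie in $\Gamma$ with probability at least $\varepsilon^{\prod_i s_i}$. This follows by applying Jensen's inequality once for each factor.

## 3. Clonable data

### 3.1. Blow-ups

The *support* of an example is the set of its components equal to 1 or $*$. For a pBmb $D$ on $V$, the *blow-up* $D^{(L)}$ is the following pBmb on $V\times[L]$. Take an example of $D$, choose a *clone* $(v,i)$ of each $v$ in its support, move the entries to these clones, and put 0 elsewhere. Do this in all possible ways, keeping the labels.

A pdBf $P$ is *clonable* if, for every $L$, some member of $\mathcal C$ agrees with $P^{(L)}$. The definition applies in particular to total functions.

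**Lemma 1.** *Let $P$ be a clonable pdBf on $V$, and $P'$ a pdBf on $V'$. Suppose that a partial map $\theta:V'\to V$ is injective on each vector of $P'$ and sends it to a vector of $P$ with the same label. Then $P'$ is clonable.*

**Proof.** Take $f\in\mathcal C$ agreeing with $P^{(L|V'|)}$. For each $v$ in the domain of $\theta$, rename $L$ clones of $\theta(v)$ as the clones of $v$, using no clone twice. Fix the unused variables to 0. Add the clones of the other elements of $V'$ as irrelevant variables. The result agrees with $(P')^{(L)}$. □

Call a pBmb *anchored* if:

- every example has at most one missing bit;
- every incomplete example has a completion that is itself an example with the same label;
- all incomplete examples have supports of the same size.

On such data, a function has finite cost exactly when it is correct on the complete examples. Its cost is then the number of incomplete examples whose other completion it misclassifies.

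The next lemma lets us restrict attention to functions that are locally clonable.

**Lemma 2.** *Let $w$ be a constant. Suppose that a polynomial time algorithm transforms each instance of an NP-hard (promise) problem into an integer $\tau\ge0$ and an anchored pBmb $D$ on a set $V$, with supports of size at most $w$, such that:*

*(Y) for a yes-instance, some clonable pdBf, defined on all completions of the examples, has cost at most $\tau$;*

*(N) for a no-instance, a function $g$ has cost greater than $\tau$ whenever $g|W$ is clonable for all $W\subseteq V$ with $|W|\le w$.*

*Then $\mathcal C$ is hard.*

**Proof.** We may assume that $\tau$ is at most the number of examples. There are finitely many functions of at most $w$ variables. Choose $L_0$ so that, for each nonclonable one, no member of $\mathcal C$ agrees with its $L_0$-fold blow-up.

Let $f\in\mathcal C$ be a function on $V\times[L]$. For a uniformly random $\gamma:V\to[L]$, put
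$$f_\gamma(S)=f(\{(v,\gamma(v)):v\in S\}).$$
Fix $W$ with $|W|\le w$ and a nonclonable function $h$ on $W$, and let $\varepsilon=\Pr[f_\gamma|W=h]$. Draw $L_0$ random clones of each $v\in W$. By (F4), all their combinations yield $h$ with probability at least $\varepsilon^{L_0^w}$. By the choice of $L_0$, this can happen only if some clone was drawn twice. Hence
$$\varepsilon^{L_0^w}\le wL_0^2/L.$$
There are polynomially many pairs $(W,h)$. So for a polynomially large $L$, independent of $f$, all the functions $f_\gamma|W$ are simultaneously clonable with probability greater than $\tau/(\tau+1)$.

Let $d$ be the support size of the incomplete examples. The cost of $f$ on $D^{(L)}$ is $L^d$ times the expected cost of $f_\gamma$ on $D$. For a yes-instance, (Y) gives an $f\in\mathcal C$ of cost at most $\tau L^d$. For a no-instance, (N) shows that every $f\in\mathcal C$ has cost greater than $\tau L^d$. Thus MRE$_1$($\mathcal C$) is NP-hard.

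For BEST-FIT, give the complete examples of $D^{(L)}$ weight $\tau L^d+1$, and replace each incomplete example by its other completion, with weight 1. Add the weights of repeated examples. If a vector gets both labels, cancel the smaller weight and adjust the threshold. □

### 3.2. Conjunctions

Let $A_r=x_1x_2\cdots x_r$ and $B_r=x_1x_2\cdots x_r\vee z$.

**Lemma 3.** *Suppose that $\mathcal C$ is not hard. If $A_1$ is clonable, then so is every $A_r$. If $B_1$ is clonable, then so is every $B_r$.*

**Proof.** We treat $B_r$; for $A_r$, omit $z$ and the examples containing it. Suppose that $B_r$ is clonable and $B_{r+1}$ is not. Then no $B_{r'}$ with $r'>r$ is clonable, because a variable $x_i$ can be removed by fixing one of its clones to 1 and the others to 0.

Given an instance of (F2), take a variable $z$ and a block of $r$ new variables for each element. For each triple, let $W$ be the union of its three blocks, and include these complete examples:

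- each subset of $W$ that contains no block is negative;
- $W$ is positive;
- $S\cup\{z\}$ is positive for each $S\subseteq W$.

For each block, add the negative example that has $*$ in one position of the block, 1 in its other positions, and 0 elsewhere. This pBmb is anchored. A finite cost equals the number of blocks on which the function is true. Put $\tau=\lfloor n/3\rfloor$ and $w=3r+1$.

Suppose that a set of elements meets each triple exactly once. It has $n/3$ elements. Map each of its blocks bijectively onto $\{x_1,\dots,x_r\}$, map $z$ to $z$, and leave the map undefined elsewhere. Label each subset of each $W\cup\{z\}$ by the value of $B_r$ on its image. By Lemma 1 this pdBf is clonable, and its cost is $\tau$. This proves (Y).

For (N), let $g$ have finite cost and clonable restrictions to all sets of size at most $w$. Suppose that $g$ is false on all three blocks of a triple, and take a minimal true subset $S$ of their union. It properly contains a block, so $|S|>r$. But then $g|(S\cup\{z\})=B_{|S|}$ is clonable, a contradiction. Hence the elements with true blocks meet all triples. If there are at most $n/3$ of them, they meet each triple exactly once.

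By Lemma 2, $\mathcal C$ is hard, contrary to assumption. □

**Lemma 4.** *If $\mathcal C$ is neither bounded nor hard, then, after suitable reflections, $\mathcal C$ contains all disjunctions of variables and every $B_r$ is clonable.*

**Proof.** By (F1), for every $L$ some member has a vector with $2L$ sensitive bits. At least $L$ of these bits have the same value. Fix all variables other than these $L$ as in this vector. There are four possibilities for the common value of the bits and the value of the function, and one of them occurs for arbitrarily large $L$.

After reflections, we therefore have for every $L$ a member $f$ on $[L]$ with $f(\emptyset)=0$ and $f(\{i\})=1$ for all $i$. That is, $A_1$ is clonable. By Lemma 3, $\mathcal C$ contains every $A_r$.

Now apply both reflections. The resulting class contains all disjunctions of variables, so $B_1$ is clonable in it. Lemma 3 applies again. □

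### 3.3. Bounded classes and two missing bits

**Proof of Theorem 1(i) and (ii).** A bounded class has finitely many members, up to renaming and irrelevant variables. Its members on $n$ variables can be listed, and their costs computed, in polynomial time. This proves (i).

For (ii), Lemma 4 lets us assume that $\mathcal C$ contains all disjunctions of variables. We use the data of [9, Theorem 20]. Given a graph $(V,E)$, take as negative examples the zero vector and, for each $i\in V$, the vector with $*$ at $i$ and 0 elsewhere. For each $ij\in E$, take the positive example with $*$ at $i,j$ and 0 elsewhere.

Let $f$ be any function of finite cost, and put $S=\{i:f(\{i\})=1\}$. The negative examples cost $|S|$. Each positive example costs at least 1, and costs 2 if its edge misses $S$. The total is therefore at least $|E|$ plus the vertex cover number. The disjunction of a minimum vertex cover attains this bound, which proves NP-hardness. □

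## 4. One missing bit

In this section we assume that every $B_r$ is clonable, and we fix $r$.

### 4.1. Arrays

A *grid* $X$ consists of $r$ disjoint nonempty finite sets $X_1,\dots,X_r$ of *nodes*. A *cell* $x=(x_1,\dots,x_r)$ contains one node from each part, and is also regarded as a set of nodes. For $I\subseteq[r]$, write $x_I=(x_i)_{i\in I}$ and $X_I=\prod_{i\in I}X_i$. An *array* assigns 0 or 1 to each cell.

With an array $M$ we associate a pdBf $P(M)$ on the nodes and one further variable $z$:

- a cell $x$ has label $M(x)$;
- a proper subset of a cell has label 0;
- a subset of a cell together with $z$ has label 1.

Let $\mathcal K$ be the family of arrays $M$ for which $P(M)$ is clonable.

Maps between grids always respect the parts. For a partial map $\theta:Y\to X$, let $M\circ\theta$ have the value $M(\theta(y))$ if $\theta$ is defined on the whole cell $y$, and 0 otherwise. Lemma 1 gives
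$$M\in\mathcal K\ \Longrightarrow\ M\circ\theta\in\mathcal K. \tag{1}$$
Since $B_r$ is clonable, $\mathcal K$ contains the array with one cell and value 1. By (1), it contains every product $R_1(x_1)\cdots R_r(x_r)$ of 0–1 functions, including the zero array.

A *packing problem* on a grid specifies a set of forbidden cells and a nonnegative integer weight for each cell. An array is *feasible* if it belongs to $\mathcal K$ and vanishes on the forbidden cells. It is *optimal* if it maximizes the total weight of its ones among the feasible arrays.

An action of the group $\mathbb F_2^t$ on the nodes, respecting the parts, is a *coordinate action* if the stabilizer of each node is spanned by standard basis vectors. Consider the following property.

> **(S)** Every packing problem that is invariant under a coordinate action has an invariant optimal array.

We show that $\mathcal C$ is hard if (S) fails, and that $\mathcal K$ contains all arrays if (S) holds.

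### 4.2. Hardness from asymmetric optima

A *gadget* consists of a packing problem on a grid $X$, an involution $\sigma$ of $X$ preserving the problem, a set $U_0$ of nodes fixed by $\sigma$, and a set $U$ of nodes disjoint from $\sigma U$.

For a loopless multigraph $E$, with its edges oriented arbitrarily, build a grid $X(E)$ as follows. Take one copy of $U_0$, a copy $U_v$ of $U$ for each vertex $v$, and a private copy of the nodes outside $U_0\cup U\cup\sigma U$ for each edge.

An edge $e=(u,v)$ determines an embedding $\iota_e:X\to X(E)$. For $x\in U$, it sends $x$ to the copy of $x$ in $U_u$, and $\sigma x$ to the copy of $x$ in $U_v$. It sends the remaining nodes to their copies. On $X(E)$, forbid the images of forbidden cells and add up the weights contributed by the embeddings.

For an array $N$ on $X(E)$, the *deficit* of $e$ is the optimal weight in the gadget minus the weight of $N\circ\iota_e$. It is a nonnegative integer whenever $N\circ\iota_e$ is feasible.

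Replacing $\iota_e$ by $\iota_e\circ\sigma$ reverses $e$ without affecting feasibility or deficits, so orientations do not matter. A graph homomorphism $E\to E'$ induces a map $X(E)\to X(E')$. By (1), a feasible array on $X(E')$ then pulls back to a feasible array on $X(E)$, in which each edge has the deficit of its image.

**Lemma 5.** *If (S) fails, there is a gadget such that, for every odd cycle $Z$, every feasible array on $X(Z)$ has positive total deficit.*

**Proof.** Take a counterexample to (S) with $t$ minimal; then $t\ge1$. Let $\sigma$ be the last basis vector, and let $H$ be spanned by the others. By minimality there are $H$-invariant optimal arrays. Choose one, $M$, for which
$$D(M)=\{x:M(x)\ne M(\sigma x)\}$$
is smallest. This set is nonempty and invariant under the whole group. Outside it, $M$ is also invariant under the whole group.

Modify the problem on each cell $x\notin D(M)$: forbid $x$ if $M(x)=0$, and increase its weight by 1 if $M(x)=1$. The new problem is invariant. Its optimal arrays are exactly the old optimal arrays that agree with $M$ outside $D(M)$. Fix $p\in D(M)$. By the choice of $M$,
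$$N(p)\ne N(\sigma p) \tag{2}$$
for every $H$-invariant optimal array $N$ of the new problem.

Let $U_0$ be the union of the $H$-orbits of the nodes of $p$ that $\sigma$ fixes. Let $U$ be the union of the $H$-orbits of the other nodes of $p$. Since the group is abelian, $\sigma$ fixes $U_0$ pointwise. If $U$ met $\sigma U$, an element outside $H$ would fix a node of $U$. The action is a coordinate action, so $\sigma$ would fix that node too, which is impossible. Thus we have a gadget.

Let $Z$ be an odd cycle. The group $H$ acts on $X(Z)$ by a coordinate action, which commutes with the embeddings and preserves the packing problem. If total deficit zero were attainable, the minimality of $t$ would give an $H$-invariant array attaining it. Let $p_v$ be the copy of $p$ in $U_0\cup U_v$. By (2), the values of this array at the cells $p_v$ would alternate around $Z$. This is impossible. □

**Lemma 6.** *If (S) fails, then $\mathcal C$ is hard.*

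**Proof.** Take the gadget of Lemma 5. Consider feasible arrays on grids $X(Z)$, with $Z$ an odd cycle, in which at least one edge has deficit zero. Such arrays exist: put an optimal array on one edge and extend it by zeros, using (1).

Let $\mu\ge1$ be the least total deficit among them, and fix $Z^*$ and $N^*$ attaining it. Then $Z^*$ consists of an edge $\alpha\beta$ of deficit zero and an $\alpha$–$\beta$ path of some even length $\ell$ and deficit $\mu$. These objects depend only on $\mathcal C$ and $r$.

*Construction.* Take an instance of (F3) with $\varepsilon<1/\mu^2$, and put $\tau_0=\mu2^{m-1}|A\cup B|$. A *link* is a path of $\ell$ edges with new inner vertices. A *bond* is a set of $\tau_0+1$ parallel edges. Form a multigraph $E$ on the terminals $(v,S)$, where $v\in A\cup B$ and $S\subseteq[m]$, by inserting:

- a link between $(v,S)$ and $(v,S\cup\{i\})$, for each $i\notin S$;
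- a bond between $(v,S)$ and $(v,[m]\setminus S)$;
- a bond between $(b,S)$ and $(a,[m]\setminus\pi_{ab}^{-1}(S))$, for each edge $ab$ of the instance.

The links of $v$ form a subdivided $m$-dimensional cube.

The variables of our pBmb are the nodes of $X(E)$ and $z_1,\dots,z_K$, where $K\ge1$ bounds the cell weights. The forbidden cells and all proper subsets of cells are negative examples. Each subset of a cell, together with any one $z_h$, is a positive example. For each cell $x$ and each $h$ from 1 up to its weight, add the positive example that has 1 on $x$, $*$ at $z_h$, and 0 elsewhere.

This pBmb is anchored and has polynomial size. If a function has finite cost and induces the array $N$ on the cells, its cost is the weight of the zeros of $N$. This equals $c$ plus the total deficit of $N$, where $c\ge0$ is the total weight minus the number of edges times the optimal weight in the gadget.

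Put $\tau=c+\tau_0$. Choose the constant $w$ larger than the number of nodes of $X(Z)$ for every cycle $Z$ of length at most $2m\ell+3$. We verify the conditions of Lemma 2.

*Condition (Y).* Let $\lambda$ satisfy all edges of the instance. Map $(v,S)$ to $\alpha$ if $\lambda(v)\in S$, and to $\beta$ otherwise. Every bond then maps onto the edge $\alpha\beta$. A link whose ends have the same image is mapped back and forth along this edge. Each other link is mapped onto the path of length $\ell$ in $Z^*$. There are $2^{m-1}$ links of the latter kind for each $v$.

Pulling back $N^*$ gives a feasible array $N$ of total deficit $\tau_0$. Lemma 1, applied to $P(N)$ with every $z_h$ mapped to $z$, now gives (Y).

*Condition (N).* Suppose that $g$ has cost at most $\tau$ and that its restrictions to at most $w$ variables are clonable. The array induced by $g$ is then feasible on the subgrid of any single edge, and of any cycle of length at most $2m\ell+3$. In particular, all deficits are nonnegative. Their sum is at most $\tau_0$, so each bond has an edge of deficit zero.

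Fix $v$. A *geodesic* is a path of $m$ links from some $(v,S)$ to $(v,[m]\setminus S)$. A bond edge of deficit zero closes it to an odd cycle, so its deficit is at least $\mu$. A uniformly random geodesic contains any given link of $v$ with probability $2^{1-m}$. Hence the links of $v$ have total deficit at least $\mu2^{m-1}$. By the choice of $\tau_0$, equality holds for every $v$. Therefore every geodesic has deficit exactly $\mu$.

Let $d_1,d_2,d_3,d_4$ be the deficits of consecutive links around a square of the cube. The two paths between opposite corners can be extended to geodesics by a common continuation. Thus
$$d_1+d_2=d_3+d_4,\qquad d_1+d_4=d_2+d_3,$$
and so $d_1=d_3$ and $d_2=d_4$. The deficit of a link of $v$ therefore depends only on its direction $i\in[m]$. These $m$ integers sum to $\mu$. The set $L_v$ of directions with positive deficit thus satisfies $1\le|L_v|\le\mu$.

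Let $ab$ be an edge of the instance, put $S=\pi_{ab}(L_a)$, and suppose that $S\cap L_b=\emptyset$. Consider the closed walk through
$$(b,\emptyset),\quad(a,[m]),\quad(a,\pi_{ab}^{-1}(S)),\quad(a,[m]\setminus\pi_{ab}^{-1}(S)),\quad(b,S),\quad(b,\emptyset).$$
For its first, third and fourth steps, use bond edges of deficit zero. For the second and fifth, use shortest paths of links, whose directions lie outside $L_a$ and $L_b$, respectively. The walk has odd length at most $2m\ell+3$, and all its edges have deficit zero. It contains an odd cycle, contradicting Lemma 5.

Hence $\pi_{ab}(L_a)$ meets $L_b$ for every edge $ab$. Choosing each $\lambda(v)$ at random from $L_v$ satisfies an expected fraction at least $1/\mu^2>\varepsilon$ of the edges. So the instance is not a no-instance. □

### 4.3. Universality from symmetric optima

We need a lemma on dense sets. Fix subsets $I_1,\dots,I_q$ of $[r]$, not necessarily distinct. For a grid $X$, let
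$$\Omega(X)=\prod_{l=1}^q\mathbb F_2^{X_{I_l}}.$$
An element $\omega=(\omega_1,\dots,\omega_q)$ *vanishes at* a cell $x$ if $\omega_l(x_{I_l})=0$ for all $l$.

**Lemma 7.** *Fix a grid $X$ and $\varepsilon>0$, and let $A=[n]^r$ with $n$ sufficiently large. Let $\Gamma\subseteq A\times\Omega(A)$ have density at least $\varepsilon$, and suppose that $y$ vanishes at $a$ whenever $(a,y)\in\Gamma$. Then there are a map of grids $\pi:X\to A$ and affine maps $\Lambda_l:\mathbb F_2^{X_{I_l}}\to\mathbb F_2^{A_{I_l}}$ such that, for all cells $x$ and all $\omega\in\Omega(X)$:*

*(a) $\Lambda_l(\omega_l)(\pi(x)_{I_l})=\omega_l(x_{I_l})$ for every $l$;*

*(b) if $\omega$ vanishes at $x$, then $(\pi(x),\Lambda(\omega))\in\Gamma$, where $\Lambda=(\Lambda_1,\dots,\Lambda_q)$.*

The proof is given in Appendix A.

Let $\Delta$ be a family of subsets of $[r]$ that contains the singletons and is closed under taking subsets. A *$\Delta$-array* is a product $\prod_{F\in\Delta}R_F(x_F)$ of 0–1 functions. We shall enlarge $\Delta$ one set at a time, keeping all $\Delta$-arrays in $\mathcal K$.

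Let $I$ be a minimal set outside $\Delta$. Choose distinct $j,k\in I$, and put $J=I\setminus\{j,k\}$. Then $J\cup\{j\}$ and $J\cup\{k\}$ belong to $\Delta$. An *$(s,\kappa)$-array* is an array of the form
$$R(x)\,\big[\,u(x_j,x_J)=v_{i(x_j)}(x_k,x_J)\,\big], \tag{3}$$
where $R$ is a $\Delta$-array, $i:X_j\to[s]$, and $u,v_1,\dots,v_s$ take values in $\mathbb F_2^\kappa$.

We next define highly symmetric arrays of this kind. Given $n,t,\kappa$, let $Q$ be the space of functions $[n]^J\to\mathbb F_2^\kappa$. Let $Y$ be the grid with parts
$$Y_j=[n]\times[t]\times Q,\qquad Y_k=[n]\times Q^t,\qquad Y_l=[n]\quad(l\ne j,k).$$
Write its cells as $(a;i,u;v_1,\dots,v_t)$, with $a\in[n]^r$. For a $\Delta$-array $R$ on $[n]^r$, define an array on $Y$ by
$$T_R=R(a)\,[\,u(a_J)=v_i(a_J)\,].$$

**Lemma 8.** *Assume (S), and fix $s,t,\kappa$ and $\eta\in(0,1]$ with $\eta t>s-1$. Suppose that, for every $n$ and $R$, some array in $\mathcal K$ is bounded above by $T_R$ and contains at least a fraction $\eta$ of its ones. Then every $(s,\kappa)$-array belongs to $\mathcal K$.*

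**Proof.** Let $g\in Q^t$ act on $Y$ by
$$(a_j,i,u)\mapsto(a_j,i,u+g_i),\qquad(a_k,v)\mapsto(a_k,v+g),$$
fixing the other nodes. This is a coordinate action. Its orbits on cells all have the same size, and they are indexed by the triples $(a,i,\delta)$, where $\delta=u+v_i$.

Forbid the zeros of $T_R$ and give every cell weight 1. By (S), there is an *invariant* array $N_R\in\mathcal K$ with $N_R\le T_R$ that contains at least a fraction $\eta$ of the ones of $T_R$.

Let $I_1,\dots,I_q$ list the members of $\Delta$, followed by $\kappa$ copies of $J$. For $A=[n]^r$, write the elements of $\Omega(A)$ accordingly as $y=(y',\delta)$, with $\delta\in Q$. Each $y'$ defines the $\Delta$-array $R_{y'}(a)=[\,y'\text{ vanishes at }a\,]$.

For each pair $(a,y)$ with $y$ vanishing at $a$, count the indices $i$ for which $N_{R_{y'}}$ equals 1 on the orbit $(a,i,\delta)$. The average count is at least $\eta t$. So the count is at least $s$ for at least a fraction $(\eta t-s+1)/t$ of these pairs.

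By the pigeonhole principle, one set of $s$ indices works for all pairs in a set $\Gamma\subseteq A\times\Omega(A)$ of density at least
$$2^{-q}\binom ts^{-1}\frac{\eta t-s+1}{t}.$$
This bound is independent of $n$. Renumber the indices so that the set is $[s]$.

Now let an array (3) on a grid $X$ be given. Take $n$ large and apply Lemma 7. Write $\Lambda=(\Lambda',\Lambda'')$, where $\Lambda''$ comprises the last $\kappa$ components. Choose $\omega'$ that vanishes exactly at the cells where the factor $R$ of (3) equals 1, and put $y'=\Lambda'(\omega')$.

Define $\theta:X\to Y$ to be $\pi$ outside parts $j$ and $k$, and put
$$\theta(x_j)=\big(\pi(x_j),\ i(x_j),\ \Lambda''(u(x_j,\cdot))-\Lambda''(0)\big),$$
$$\theta(x_k)=\big(\pi(x_k),\ \Lambda''(v_1(x_k,\cdot)),\dots,\Lambda''(v_s(x_k,\cdot)),0,\dots,0\big).$$
Since $\Lambda''$ is affine, the cell $\theta(x)$ lies in the orbit $(\pi(x),i(x_j),\Lambda''(\omega''))$, where
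$$\omega''=u(x_j,\cdot)+v_{i(x_j)}(x_k,\cdot).$$
The array (3) equals 1 at $x$ exactly when $(\omega',\omega'')$ vanishes at $x$. In that case $N_{R_{y'}}(\theta(x))=1$, by Lemma 7(b). Otherwise $T_{R_{y'}}(\theta(x))=0$, by Lemma 7(a), and hence $N_{R_{y'}}(\theta(x))=0$.

Thus (3) equals $N_{R_{y'}}\circ\theta$, which belongs to $\mathcal K$ by (1). □

**Lemma 9.** *If (S) holds, then $\mathcal K$ contains every array.*

**Proof.** If $\Delta$ consists of the sets of size at most 1, then all $\Delta$-arrays lie in $\mathcal K$, by Section 4.1. It suffices to pass from $\Delta$ to $\Delta\cup\{I\}$. We apply Lemma 8 twice.

First take $s=t=1$ and any $\kappa$. The array
$$R(a)\,[u(a_J)=0]\,[v_1(a_J)=0]$$
is a $\Delta$-array on $Y$. It is bounded above by $T_R$ and contains a fraction $2^{-\kappa}$ of its ones. Hence all $(1,\kappa)$-arrays belong to $\mathcal K$.

Next take any $s$, and put $\kappa=1$, $m=2s$ and $t=m2^m$. As in the tribes function of [6], divide $[t]$ into $2^m$ groups of size $m$. Name the groups by the elements of $\mathbb F_2^m$, and let $b(i)$ be the group containing $i$.

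Let $\beta(v,a_J)$ be the first group all of whose members $h$ satisfy $v_h(a_J)=1$, if there is one. For uniformly random $v$, it exists with probability $1-(1-2^{-m})^{2^m}>1/2$. The array
$$R(a)\,[u(a_J)=1]\,[\beta(v,a_J)\text{ exists}]\,[b(i)=\beta(v,a_J)]$$
is a $(1,m)$-array on $Y$, so it belongs to $\mathcal K$. It is bounded above by $T_R$ and contains at least a fraction $\eta=2^{-m-1}$ of its ones. Since $\eta t=s$, all $(s,1)$-arrays belong to $\mathcal K$.

Finally, every array $R(x)R_I(x_I)$ is an $(s,1)$-array with $s=|X_j|$. Indeed, let $i$ be a bijection, let $u=1$, and put $v_{i(x_j)}(x_k,x_J)=R_I(x_I)$. □

**Proof of Theorem 1(iii).** Suppose that $\mathcal C$ is neither bounded nor hard. By Lemma 4 we may assume that every $B_r$ is clonable. For each $r$, Lemma 6 shows that (S) holds, and Lemma 9 shows that $\mathcal K$ contains all arrays.

Take a grid with two nodes in each part. Its cells are precisely the vectors $(x,\bar x)$ with $x\in\{0,1\}^r$. Every labelling of these vectors therefore agrees with a member of $\mathcal C$. Thus $\mathcal C$ is universal. □

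## 5. Classes with further closure properties

### 5.1. Substitution of literals

**Corollary 1.** *Let $\mathcal C$ be closed under replacing a variable by another variable or by the complement of another variable. Then MRE$_1$($\mathcal C$) is polynomially solvable if $\mathcal C$ is bounded or $\mathcal C=\mathcal C_{\rm all}$. Otherwise it is NP-hard.*

**Proof.** The only universal class with this closure property is $\mathcal C_{\rm all}$, for which a polynomial time algorithm is given in [9, Theorem 19]. Apply Theorem 1. □

### 5.2. Conjunctions

Call $f$ *convex* if $f(p)=f(p'')=1$ and $p\subseteq p'\subseteq p''$ imply $f(p')=1$. Equivalently, $f$ is the conjunction of a positive and a negative function. Let $\mathcal C_{\rm conv}$ be the class of convex functions.

**Theorem 2.** *Let $\mathcal C$ be closed under identification of variables and under conjunction, and suppose that it has a nonconstant member. Then MRE$_1$($\mathcal C$) is polynomially solvable if $\mathcal C$ is $\mathcal C^+$, $\mathcal C^-$, $\mathcal C_{\rm conv}$ or $\mathcal C_{\rm all}$. Otherwise it is NP-hard.*

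**Proof.** The algorithms for $\mathcal C^+$, $\mathcal C^-$ and $\mathcal C_{\rm all}$ follow from [9, Corollary 4 and Theorem 19].

For $\mathcal C_{\rm conv}$, consider the set of all completions of the examples. The convex functions restrict on this set to exactly the functions $[\lambda(p)=1]$, where $\lambda$ is an order-preserving map into $\{0,1,2\}$.

The cost of an example with completions $p\subset p'$ depends on the pair $(\lambda(p),\lambda(p'))$. Among the six possible pairs, only $(1,1)$ and $(0,2)$ are incomparable. A positive example excludes $(0,2)$, and a negative example excludes $(1,1)$. So the pairs of finite cost form a chain, and the cost is submodular. The order constraints are also submodular. A sum of unary and binary submodular functions on a finite chain, with infinite values allowed, can be minimized in polynomial time [10].

Conversely, suppose that MRE$_1$($\mathcal C$) is not NP-hard. If some member is not negative, then $\mathcal C$ contains the function $x$, and hence all conjunctions of variables. Lemma 3, applied after both reflections, shows that $\mathcal C$ contains all disjunctions of variables. Thus $\mathcal C\supseteq\mathcal C^+$. Similarly, $\mathcal C\supseteq\mathcal C^-$ if some member is not positive. It remains to exclude $\mathcal C_{\rm conv}\subsetneq\mathcal C\subsetneq\mathcal C_{\rm all}$.

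We reduce from vertex cover. Each vertex $u$ receives a block of variables and a function $c_u\in\mathcal C$ on that block. It also receives an incomplete positive example, whose completions are a complete positive example and a vector $p_u$. Each edge $uv$ receives a complete negative example $q_{uv}$. We shall arrange the following:

(a) The complete positive examples satisfy every $c_u$. The vector $p_u$ violates only $c_u$, and $q_{uv}$ violates both $c_u$ and $c_v$.

(b) If $f\in\mathcal C$ is true on the complete positive examples and on $p_u,p_v$, then $f(q_{uv})=1$.

By (a), the conjunction of the $c_u$ over a vertex cover has cost equal to the size of the cover. By (b), any $f\in\mathcal C$ of finite cost yields the cover $\{u:f(p_u)=0\}$. So the least cost is the vertex cover number.

*Case 1: $x\vee\bar y\notin\mathcal C$.* From a nonconvex member, identification and fixing of variables give a function of two variables that is true at $00$ and $11$ and false at $10$. It must be $[x=y]$.

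By the same argument, a member that is true on a chain $p\subset p'\subset p''$ is also true on $p\cup(p''\setminus p')$.

Take $c_u=[x_u=y_u]$, $p_u=\{x_u\}$ and $q_{uv}=\{y_u,x_v\}$. The complete positive examples are the unions of at most two blocks. Then (a) holds. For (b), the chain $\emptyset\subset\{x_u\}\subset\{x_u,y_u,x_v,y_v\}$ shows that $\{y_u,x_v,y_v\}$ is true. The chain $\{x_v\}\subset\{x_v,y_v\}\subset\{y_u,x_v,y_v\}$ then shows that $q_{uv}$ is true.

*Case 2: $x\vee\bar y\in\mathcal C$.* Some clause with literals of both signs is not in $\mathcal C$. Adding its literals one at a time, we find a clause $c\in\mathcal C$ with literals of both signs that leaves $\mathcal C$ when one new literal is added. After complementing all variables if necessary, we may assume that $c\vee\bar y\notin\mathcal C$ for a new variable $y$.

Let the $c_u$ be copies of $c$. Let $p_u$ be the set of complemented variables of $c_u$, which is its only false vector, and put $q_{uv}=p_u\cup p_v$. The complete positive examples are the sets that lie within two blocks and satisfy every $c_u$. Then (a) holds.

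For (b), let $S$ be a subset of block $u$, and let $y$ be a variable of that block outside $S$. Consider the sets $S\cup S'$ and $S\cup\{y\}\cup S'$, with $S'$ ranging over the subsets of block $v$. Since $c_v\vee\bar y\notin\mathcal C$, the set $S\cup\{y\}\cup p_v$ cannot be the only one of them on which $f$ is false.

Every subset $S\ne p_u$ of block $u$ can be built from $\emptyset$, one variable at a time, without passing through $p_u$. By induction, $f(S\cup p_v)=1$ for all such $S$. Symmetrically, $f(p_u\cup S')=1$ for all $S'\ne p_v$. Applying the observation once more, with $S=p_u\setminus\{y\}$ for some $y\in p_u$, gives $f(q_{uv})=1$. □

Complementing function values gives the corresponding classification for classes closed under identification and disjunction. These include the Horn and $k$-DNF classes of [9].

## 6. Conclusion and discussion

Table 1 collects the results. Unless P = NP, problem MRE has no critical value greater than 1 in any hereditary class, and it can have critical value 1 only in a universal class.

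**Table 1.** Complexity results for hereditary classes (P: polynomial; NPH: NP-hard).

| Function classes | At most one missing bit | At most two, or unrestricted |
|---|---|---|
| Bounded | P [Th. 1] | P [Th. 1] |
| Unbounded, not universal | NPH [Th. 1] | NPH [Th. 1] |
| General, positive, negative | P [9] | NPH [9] |
| Convex | P [Th. 2] | NPH [Th. 1] |
| Other unbounded, closed under substitution of literals | NPH [Cor. 1] | NPH [Th. 1] |
| Other unbounded, closed under identification and conjunction | NPH [Th. 2] | NPH [Th. 1] |
| Other universal | Not classified | NPH [Th. 1] |

The statement on BEST-FIT also has a consequence for learning. A *proper agnostic learner* [14] receives samples from an arbitrary distribution of labelled vectors in $\{0,1\}^n$. It outputs a circuit for a member of $\mathcal C$ whose error is, with probability at least $2/3$, within $\varepsilon$ of the least error in $\mathcal C$.

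Unless NP = RP, no unbounded hereditary class has such a learner running in time polynomial in $n$ and $1/\varepsilon$. A universal class has exponential Vapnik–Chervonenkis dimension and so needs exponentially many samples [7]. For any other unbounded class, sampling in proportion to the weights, with $\varepsilon$ below the reciprocal of the total weight, would solve the NP-hard problem BEST-FIT.

Two questions remain open. The first is to complete the last row of Table 1. The second is to find a comparable classification for consistent extensions, where one asks only whether the least cost is finite. Its boundary must be different, since that problem is polynomially solvable for positive $k$-DNFs with fixed $k$ and for 1-DNFs [9].

## Appendix A. Proof of Lemma 7

If $I_l=\emptyset$, then $y_l$ is a single bit, equal to 0 throughout $\Gamma$. We take $\Lambda_l$ to be the identity and discard this component. So assume that every $I_l$ is nonempty.

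Let $\mathcal N$ be the set of pairs $\nu=(l,\xi)$ with $\xi\in X_{I_l}$. These pairs index the coordinates of $\Omega(X)$. Choose independently and uniformly:

- the image under $\pi$ of each node of $X$;
- an element $y^0\in\Omega(A)$;
- for each $\nu=(l,\xi)$, an element $w_\nu$ of the $l$th component of $\Omega(A)$.

Put
$$\Lambda(\omega)=y^0+\sum_{\nu\in\mathcal N}\omega_\nu w_\nu.$$
This map is affine and acts componentwise. Let $F_x$ be the indicator that (b) holds at the cell $x$ for all $\omega$, and put $F=\prod_xF_x$.

Apply (F4) to the set of tuples $(a,y,(y_\nu)_\nu)$ with $(a,y+\sum_\nu y_\nu)\in\Gamma$, where $y_\nu$ ranges over the same component as $w_\nu$. Draw $|X_i|$ values of each $a_i$, one value of $y$, and two values $y_\nu^0,y_\nu^1$ of each $y_\nu$. The elements $y+\sum_\nu y_\nu^0$ and $y_\nu^1-y_\nu^0$ have the joint distribution of $y^0$ and the $w_\nu$. Therefore
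$$\mathbb E F\ge c_0:=\varepsilon^{\,2^{|\mathcal N|}\prod_i|X_i|}. \tag{A.1}$$

For $\nu=(l,\xi)$, put $\chi_\nu=(-1)^{w_\nu(\pi(\xi))}$. We claim that, for every nonempty $\mathcal S\subseteq\mathcal N$,
$$\Big|\,\mathbb E\Big[F\prod_{\nu\in\mathcal S}\chi_\nu\Big]\Big|\le(r/n)^{2^{-r}}. \tag{A.2}$$

Fix $\nu=(l,\xi)\in\mathcal S$, and put $d=|I_l|$ and $b=\pi(\xi)\in[n]^d$. Condition on all random choices except $b$ and $w_\nu$.

If $x_{I_l}=\xi$, then $F_x$ does not depend on $w_\nu$, because every $\omega$ vanishing at $x$ has $\omega_\nu=0$. The factors $\chi_{\nu'}$ with $\nu'\in\mathcal S\setminus\{\nu\}$ do not depend on $w_\nu$ either. Let $\varphi(b)$ be the product of all these factors, so that $|\varphi|\le1$.

For fixed $w_\nu$, each remaining factor $F_x$ is independent of at least one coordinate of $b$. As in [4], we remove these factors by applying the Cauchy–Schwarz inequality once for each coordinate. This gives
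$$\Big|\,\mathbb E_b\Big[F\prod_{\nu'\in\mathcal S}\chi_{\nu'}\Big]\Big|^{2^d}\le\mathbb E_{b^0,b^1}\prod_{e\in\{0,1\}^d}\varphi(b^e)(-1)^{w_\nu(b^e)},$$
where $b^0,b^1$ are independent and uniform in $[n]^d$, and $b^e=(b_1^{e_1},\dots,b_d^{e_d})$.

Now average over $w_\nu$. If $b^0$ and $b^1$ differ in every coordinate, the points $b^e$ are distinct and the product has mean zero. The other pairs have probability at most $d/n$. Jensen's inequality yields (A.2) for $n\ge r$.

Expanding the product and using (A.1) and (A.2), we obtain, for large $n$,
$$\mathbb E\Big[F\prod_{\nu\in\mathcal N}\frac{1-\chi_\nu}{2}\Big]\ge2^{-|\mathcal N|}c_0-(r/n)^{2^{-r}}>0.$$
Fix a choice for which $F=1$ and $w_{(l,\xi)}(\pi(\xi))=1$ for every $(l,\xi)$. Then (b) holds.

To prove (a), let $\xi=x_{I_l}$. Applying (b) to $\omega=0$ gives $y_l^0(\pi(\xi))=0$. Applying (b) to the unit vector at $(l,\xi')$, where $\xi'\ne\xi$, then gives $w_{(l,\xi')}(\pi(\xi))=0$. Hence $\Lambda_l(\omega_l)(\pi(\xi))=\omega_l(\xi)$. □
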